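# Version Age-Optimal Service Order in a Large Gossiping Ring with a Cache and an Energy Harvesting Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor feeds a cache-enabled aggregator, which serves one node per slot in a unidirectional gossiping ring of $K$ nodes. Earlier work on this system optimizes when to fetch an update and leaves the served node to chance. We let the aggregator also choose any node in each slot, and we minimize the uncapped average Version Age of Information over all causal policies as $K\to\infty$. The version probability $p$ and the common gossip probability $\lambda$ are fixed, and $\ell=\sqrt{K/\lambda}$. If the harvesting rate $\beta$ satisfies $\beta\ell\to\infty$, the minimum is asymptotic to $\frac{5}{3\sqrt3}p\ell$. This is 23% below the value $\sqrt{\pi/2}\,p\ell$ of random service, and serving nodes at a fixed stride attains it. When energy is scarce, the constant changes. To leading order, the ring always adds at least $\frac{2\sqrt2}{3}p\ell$ to the optimal cache age $C^*$. For bounded batteries, this is attained exactly when $C^*$ is asymptotically at least $p\ell/\sqrt2$. For growing batteries with $\beta\ell\to\gamma$, the transition is at $\gamma=\sqrt2$, and we find the limiting optimum in closed form for $\gamma\le 8/5$.

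## I. Introduction

Version Age of Information (AoI) counts the versions by which a monitor lags behind its source [2]. Delfani and Pappas [1] studied it in a system with three parts: an energy harvesting sensor, an aggregator with a cache, and a ring of gossiping nodes. A randomly drawn node is served in each slot, and the aggregator decides whether to spend energy on a fresh update. They found that the optimal decision is a threshold rule that ignores the ages of the nodes.

We ask about the other decision in this system: *in what order should the nodes be served, and does the best order depend on the energy supply?*

One might expect the cache to decouple the two decisions, since cached packets cost no energy. It does not. A rarely refreshed cache can spread each update along a pattern designed for that update alone. With frequent refreshes, every service belongs to the patterns of several updates, and these patterns conflict. We determine where the conflict begins and what it costs when energy is plentiful.

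### A. Related Works

For a ring whose nodes receive independent Poisson updates, Yates [2] observed $\sqrt K$ growth of the Version AoI. Buyukates, Bastopcu and Ulukus [3] identified the constant $\sqrt{\pi/2}$. Later work treats rings with more neighbors [4] and with renewal updates [5], and [6] splits the age on a line into a first-hop term and a relaying term. These papers do not optimize the order of service.

Hasan and Arafa optimize sampling and transmission jointly, for two receivers [7] and for fully connected networks [8]. They obtain threshold and serve-the-oldest structures and compute the optimal cost numerically. We know of no earlier determination of the optimal constant on a ring.

Several of our tools have precedents.

- The link between the full-battery threshold and the optimal age appears, for ordinary AoI, in [9]. Periodic best-effort updating is from [10].
- Spreading one message from one new source per slot is graph burning [15].
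- L-shaped tiles and the constant $5/(3\sqrt3)$ occur in the mean distance of double-loop networks [11]. That setting corresponds to lattice schedules, whereas our lower bound covers all schedules.
- Bounding the average complexity of cells and then applying convexity is the method of Fejes Tóth's moment theorem [12]. Stair-shaped cells and corner counts have been used for coverings by triangles [13], [14].

### B. Contributions

- For $\beta\sqrt K\to\infty$, we find the optimal constant $5/(3\sqrt3)$ among all causal policies, including those that see every node's age.
- For scarce energy, we construct a two-way sweep with the smaller constant $2\sqrt2/3$. For bounded batteries, we give the exact condition under which any policy can achieve this constant.
- For growing batteries, we locate the transition and solve the problem on an interval beyond it. The loss sets in cubically.
- None of the policies we construct reads the ages of the nodes.

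## II. System Model and Problem Formulation

The nodes are indexed by $\mathbb Z_K$. In slot $t$, the source produces a version if $z(t)=1$, an energy unit arrives if $e(t)=1$, and node $k$ hears node $k-1$ if $g_k(t)=1$. These are independent Bernoulli variables with means $p\in(0,1]$, $\beta\in(0,1)$ and $\lambda\in(0,1]$.

The aggregator chooses a fetch action $a(t)\in\{0,1\}$ with $a(t)\le b(t)$, and a node $r(t)$ to serve. The served packet has age $Y(t)=(1-a(t))\Delta_C(t)$. The battery and the ages evolve as

$$b(t+1)=\min\{B,\,b(t)-a(t)+e(t)\},\qquad \Delta_C(t+1)=Y(t)+z(t),$$

$$\Delta_k(t+1)=z(t)+\begin{cases}Y(t),&k=r(t),\\ \min\{\Delta_k(t),\Delta_{k-1}(t)\},&k\ne r(t),\ g_k(t)=1,\\ \Delta_k(t),&\text{otherwise.}\end{cases}$$

Initially $b(0)=B<\infty$ and all ages are zero. This is the model of [1] with three changes: $r(t)$ is a decision, the links have equal probabilities, and ages are not capped.

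### A. Optimization Problem

A policy may be randomized and may use the entire past. Define

$$J_N=\frac1N\,\mathbb E\sum_{t<N}\frac1K\sum_k\Delta_k(t),\qquad C_N=\frac1N\,\mathbb E\sum_{t<N}Y(t).$$

Let $J^*$ and $C^*$ be the infima over policies of $\limsup J_N$ and $\limsup C_N$. Thus $C^*$ is the optimum for the cache alone. Since $J_N\ge C_N$, we consider only policies with $\limsup C_N<\infty$.

We fix $p$ and $\lambda$, let $K\to\infty$, and allow $\beta$ and $B$ to depend on $K$. Put

$$\ell=\sqrt{K/\lambda},\qquad W=\ell^2,\qquad \kappa_0=\frac{2\sqrt2}{3},\qquad \kappa_1=\frac5{3\sqrt3},$$

and let $\varepsilon=K^{-1/8}$ and $m=\lceil K^{3/8}\rceil$. Constants in $O(\cdot)$ depend only on $p$ and $\lambda$ unless stated otherwise. For a fixed system and policy, $O_K(1)$ is bounded in $N$, and $o_N(1)$ vanishes as $N\to\infty$.

### B. Dissemination Delay

Let $[j]\in\{0,\dots,K-1\}$ be the residue of $j$ modulo $K$. Define

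$$d_k(f)=\min_{s\ge f}\Big\{s-f+\frac{[k-r(s)]}{\lambda}\Big\},\qquad d(f)=\frac1K\sum_kd_k(f).\tag{1}$$

This is the time needed by an update fetched in slot $f$ to reach node $k$ if gossip moves at its mean speed. Taking $s=f$ gives $d_k(f)<W$. Also, $f+d(f)$ is nondecreasing in $f$.

Slot $f$ brings $n_f=a(f)\Delta_C(f)$ new versions into the cache. We set

$$H_N=\frac1N\,\mathbb E\sum_{f<N}n_f\,d(f).$$

## III. Analytical Results

The first proposition removes the randomness of gossip and of the source.

**Proposition 1.** *Every policy satisfies $\frac1N\mathbb E\sum_{f<N}n_f\to p$ and*

$$|J_N-C_N-H_N|\le\varepsilon H_N+O(m)+o_N(1).\tag{2}$$

*Let $\mathcal F$ consist of the fetch slots and the multiples of $\lceil W\rceil$. Let $u^+$ be the first element of $\mathcal F$ not below $u$, and put $\phi(u)=u^+-u+d(u^+)$. Then*

$$J_N\ge(1-\varepsilon)^2\,\frac pN\,\mathbb E\sum_{u=1}^N\phi(u)-O(m)-o_N(1).\tag{3}$$

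*Proof:* See Appendix A. ∎

**Proposition 2.** *We have $(p/\beta-1)/2\le C^*\le p/\beta$. The value $C^*$ is attained by a rule $\pi_C$ that depends only on $(b,\Delta_C)$ and never fetches when $\Delta_C<C^*$. Moreover, every policy satisfies*

$$C_N\ge C^*+\frac1N\,\mathbb E\sum_{t<N}(\Delta_C(t)-C^*)^+\,\mathbf 1\{b(t)=B,\ a(t)=0\}-o_N(1).\tag{4}$$

*Proof:* See Appendix B. ∎

The next lemma is deterministic. Write $\hat d(f)=d(f)+\frac12+\frac1{2\lambda}$ and $X(f)=\hat d(f)-\kappa_0\ell$.

**Lemma 1.** *For every service sequence $r(\cdot)$:*

*(a) $X(f)\ge0$ for all $f$.*

*(b) For every integer $0<P\le\ell/\sqrt2$,*
$$X(f)+X(f+P)\ge\frac1{2W}\int_0^{\sqrt2\ell-2P}\min\{y^2,P^2/2\}\,dy.$$

*(c) $\sum_{f<N}\hat d(f)\ge\kappa_1\ell N-O_K(1)$, uniformly over sequences.*

*Proof:* See Appendix C. ∎

Part (a) limits the speed of a single update. Part (b) says that two updates less than $\ell/\sqrt2$ apart cannot both reach that limit. Part (c) gives the limit when every slot carries an update.

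**Definition.** *The stride rule serves $r(s)=\lfloor s\omega\rfloor \bmod K$, where $\omega=K/(h-\frac23)$ and $h=\lceil\ell/\sqrt3\rceil$.*

**Theorem 1.** *Uniformly in $\beta$ and $B$,*

$$\max\{C^*+\kappa_0p\ell,\ \kappa_1p\ell\}-O(K^{3/8})\ \le\ J^*\ \le\ C^*+\kappa_1p\ell+O(K^{3/8}).$$

*The stride rule with $\pi_C$ achieves the upper bound. In particular, $J^*\sim\kappa_1p\ell$ if $\beta\sqrt K\to\infty$. With independent uniform service instead, the optimum is $C^*+(\sqrt{\pi/2}+o(1))p\ell$.*

*Proof:* See Appendix D. ∎

When fetches are far apart, a *two-way sweep* does better. After each fetch, it visits short arcs of the ring in some order and then in the reverse order. The unfinished part of one backward pass becomes the start of the next forward pass.

**Theorem 2.** *Suppose $C^*/(p\ell)\to c\in[0,\infty]$.*

*(a) If $c\ge1/\sqrt2$, then $J^*=C^*+\kappa_0p\ell+o(\ell)$, for any battery sizes.*

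*(b) If $c<1/\sqrt2$ and $B$ is bounded, then $\liminf\,(J^*-C^*)/(p\ell)>\kappa_0$.*

*Proof:* See Appendix E. ∎

By Proposition 2, case (a) covers every $B$ when $\beta\le\sqrt{\lambda/(2K)}$. A growing battery allows almost periodic fetching, which moves the transition from $c=1/\sqrt2$ to $c=1/(2\sqrt2)$.

**Theorem 3.** *Suppose $\beta\ell\to\gamma\in(0,\infty)$ and $B\to\infty$. Then $C^*/(p\ell)\to1/(2\gamma)$. For $\gamma\le8/5$,*

$$\frac{J^*}{p\ell}\ \longrightarrow\ \frac1{2\gamma}+\kappa_0+\frac{\big((\gamma-\sqrt2)^+\big)^3\,(3\gamma+\sqrt2)}{12\gamma^3}.\tag{5}$$

*For every $\gamma>\sqrt2$, $\liminf J^*/(p\ell)>1/(2\gamma)+\kappa_0$.*

*Proof:* See Appendix F. ∎

## IV. Numerical Results

The table evaluates the limits above for growing batteries. Its entries are average Version AoI divided by $p\ell$, and they come from the formulas, not from simulation.

| $\gamma=\lim\beta\ell$ | Random service | Stride rule | Optimum |
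|---|---|---|---|
| $1$ | 1.7533 | 1.4623 | 1.4428 |
| $\sqrt2$ | 1.6069 | 1.3158 | 1.2964 |
| $8/5$ | 1.5658 | 1.2748 | 1.2561 |
| $\infty$ | 1.2533 | 0.9623 | 0.9623 |

Most of the gain comes from replacing random service by the stride rule. By Theorem 1, that rule with $\pi_C$ is asymptotically within the factor $\kappa_1/\kappa_0<1.021$ of optimal for every $\beta$ and $B$.

## V. Conclusion

The best order of service on a large gossiping ring depends on the energy supply. A fixed stride is asymptotically optimal when energy is plentiful, and a two-way sweep is asymptotically optimal when it is scarce. We have not determined the exact limit for $8/5<\gamma<\infty$ with growing batteries, or for $0<c<1/\sqrt2$ with bounded batteries. In those ranges, Theorem 1 fixes it to within about 2%.

## Appendix A: Proof of Proposition 1

The age $Y$ grows by at most one per slot, so $\sum_{t\le N}Y(t)\ge Y(N)^2/2$. Hence $\mathbb EY(N)=o(N)$. The first claim follows from

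$$\sum_{f<N}n_f+Y(N-1)=\sum_{t<N-1}z(t).$$

**Proof of (2).** Let $\tau(x,j,s)$ be the time needed to cross the $j<K$ links after node $x$, using gossip from slot $s+1$ onward. It is a sum of $j$ independent geometric variables of mean $1/\lambda$. Define $D_k(f)$ as in (1), with $\tau(r(s),[k-r(s)],s)$ in place of $[k-r(s)]/\lambda$.

The versions first fetched in slot $f$ are known to node $k$ exactly from time $f+D_k(f)+1$ onward. Therefore

$$\Delta_k(t)=Y(t)+\sum_{f\le t}n_f\,\mathbf 1\{t\le f+D_k(f)\}.\tag{6}$$

Let $G_f$ be the event that

$$|\tau(x,j,s)-j/\lambda|\le\varepsilon j/\lambda+m\qquad\text{for all }x,\ j<K,\ f\le s\le f+W.$$

Since $(\varepsilon j/\lambda+m)^2\ge4jK^{1/4}$, Chernoff's bound and a union bound give $\Pr(G_f^c)\le O(K^3)e^{-\Omega(K^{1/4})}$. The event $G_f$ depends only on gossip after slot $f$, so it is independent of $n_f$.

On $G_f$, for every service sequence,

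$$(1-\varepsilon)d_k(f)-m\le\min\{D_k(f),W\}\le D_k(f)\le(1+\varepsilon)d_k(f)+m.$$

Here we used that services after $f+W$ give terms larger than $W>d_k(f)$. Off $G_f$, we use $0\le D_k(f)\le\max_x\tau(x,K-1,f)$. This maximum is also independent of $n_f$, and its second moment is polynomial in $K$. Thus the bad events contribute $o(1)$ per version.

Now sum (6) over $t<N$. Slot $f$ contributes at most $n_f(1+D_k(f))$. If $f<N-W$, it contributes at least $n_f\min\{D_k(f),W\}$. The last $W$ slots carry $o(N)$ versions in expectation. This proves (2).

**Proof of (3).** Consider a version born in slot $u-1$ and first fetched in slot $f<N$. It contributes $f-u+d(f)\ge\phi(u)$ to the sum defining $N(C_N+H_N)$. The expected number of unfetched versions is $o(N)$, and $0\le\phi\le2W+1$.

Since $u+\phi(u)$ is nondecreasing, $\phi(u)\ge\frac1m\sum_{j<m}\phi(u-j)-m$ for $u\ge m$. With $\bar z(v)=\frac1m\sum_{j<m}z(v+j-1)$, it follows that

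$$\sum_{u=1}^Nz(u-1)\phi(u)\ge\sum_{v=1}^N\bar z(v)\phi(v)-mN-O_K(1).$$

Chernoff's bound gives $\Pr(\bar z(v)<(1-\varepsilon)p)\le e^{-\Omega(K^{1/8})}$. Hence $\mathbb E[\bar z(v)\phi(v)]\ge(1-\varepsilon)p\,\mathbb E\phi(v)-o(1)$. Combining this with (2) proves (3). ∎

## Appendix B: Proof of Proposition 2

Fetching whenever possible gives $C^*\le p/\beta$.

For the lower bound, the fetches divide the versions born before slot $N$ into batches, of sizes $n_i$. The expected number of batches is at most $\beta N+B+1$. Also,

$$\sum_{t<N}z(t)Y(t)=\sum_i \frac{n_i(n_i-1)}2,\qquad \mathbb E[z(t)Y(t)]=p\,\mathbb EY(t).$$

Cauchy–Schwarz now gives $C^*\ge(p/\beta-1)/2$.

For the remaining claims, we use the vanishing discount method [16] on the states $(b,x)=(b,\Delta_C)$. By value iteration, the $\alpha$-discounted value $V_\alpha$ is nonincreasing in $b$ and nondecreasing in $x$. Let $s_0=(B,0)$. If $p=1$, ignore slot $0$, restrict to $x\ge1$, and take $s_0=(B,1)$.

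Fetching whenever the battery is full leads from $(b,x)$ to $s_0$, in at least one step, at expected cost at most $A(x+1)$, for a constant $A$ independent of $\alpha$. Hence $0\le V_\alpha(b,x)-V_\alpha(s_0)\le A(x+1)$, and $(1-\alpha)V_\alpha(s_0)$ is bounded.

Each transition has finite support. A subsequential limit as $\alpha\uparrow1$ therefore gives a constant $g$ and a function $0\le V\le A(x+1)$, with the same monotonicity, such that

$$g+V(b,x)=\min\{U(b,x),\,U(b-1,0)\},\qquad U(b,y)=y+\mathbb EV(\min\{B,b+e\},\,y+z).$$

The second option is fetching, and it is absent when $b=0$.

Let $R(t)\ge0$ be the excess of the chosen option over this minimum. Telescoping, with $\mathbb EY(N)=o(N)$, gives

$$C_N=g+\frac1N\,\mathbb E\sum_{t<N}R(t)+o_N(1).$$

The minimizing rule $\pi_C$ has finite cost because $V\ge0$, and it has $R=0$. So it is optimal and $g=C^*$.

If $b'\ge b\ge1$, then $C^*+V(b',\cdot)\le U(b-1,0)$. Hence $U(b,x)\le x-C^*+U(b-1,0)$, and $\pi_C$ does not fetch when $x<C^*$.

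Finally, $U(B,x)\ge x+V(B,x)$. Waiting with a full battery thus has $R\ge x-C^*$, which proves (4). ∎

## Appendix C: Proof of Lemma 1

**Ownership.** Say that service $s$ *owns* node $k$ at level $f$ if $s$ is the smallest minimizer in (1). Let $w_s(f)$ be the number of nodes it owns, divided by $\lambda$. Then $\sum_{s\ge f}w_s(f)=W$ and $w_s(s)>0$.

The owned nodes form an arc starting at $r(s)$. To see this, suppose $s$ owns $k\ne r(s)$. Moving to $k-1$ lowers the term of $s$ by $1/\lambda$, and lowers no other term by more. So $s$ owns $k-1$.

From level $f+1$ to level $f$, each node either keeps its owner or passes to service $f$. Thus $w_s(f)\le w_s(f+1)$ for $s>f$. Say that $s$ is *cut* at $f$ if $0<w_s(f)<w_s(f+1)$.

*At most one service is cut at each level.* Indeed, suppose $s$ is cut at $f$, and let $k$ be the first node it loses. At level $f$, service $f$ owns $k$ but not $k-1$, so $k=r(f)$. Hence $s$ is the owner of $r(f)$ at level $f+1$, which determines it.

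Let $\rho_s$ be the number of distinct positive values of $w_s(f)$ for $0\le f\le s$. It equals one plus the number of cuts of $s$. Therefore

$$\sum_{s<N}\rho_s\le2N.\tag{7}$$

Put $w(u,f)=w_{\lfloor u\rfloor}(f)$ for real $u\ge f$. Summing (1) along each arc gives, for any $\theta>0$,

$$W\big(\theta-\hat d(f)\big)=\int_f^\infty\Big[w(u,f)(f+\theta-u)-\tfrac12w(u,f)^2\Big]du.\tag{8}$$

Completing the square yields

$$\hat d(f)\ge\theta-\frac{\theta^3}{6W}+\frac1{2W}\int_f^\infty\big(w(u,f)-(f+\theta-u)^+\big)^2du.\tag{9}$$

**Part (a).** Take $\theta=\sqrt2\ell$ in (9). Then $\theta-\theta^3/(6W)=\kappa_0\ell$.

**Part (b).** Keep this $\theta$. For $u\in[f+P,f+\theta]$, put $y=f+\theta-u\in[0,\theta-P]$. In (9), the target for $w$ is $y$ at level $f$ and $y+P$ at level $f+P$.

At most $P$ services are cut between these levels. Outside a set of $u$ of measure at most $P$, therefore, $w(u,f)$ equals either $0$ or $w(u,f+P)$. The two squares then sum to at least $y^2$ in the first case and $P^2/2$ in the second. The function $\min\{y^2,P^2/2\}$ is nondecreasing, and the remaining set has measure at least $\theta-2P$. This proves (b).

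**Part (c).** For each $s$, form the staircase

$$S_s=\bigcup_{0\le f\le s}[0,w_s(f)]\times[s-f,\,s-f+1],$$

which has $\rho_s$ steps. We claim that a staircase $S$ with $\rho$ steps satisfies

$$\iint_S(\theta-x-y)\,dx\,dy\le\frac{\theta^3}6\Big(1-\frac1{(2\rho+1)^2}\Big).\tag{10}$$

Deleting the part with $y>\theta$ does not decrease the integral. Let the remaining step heights be $h_1,\dots,h_\rho\ge0$, and put $h_0=\theta-\sum_{i\ge1} h_i\ge0$. Whatever its width, a step with midheight $\bar y$ contributes at most

$$\frac{h_i(\theta-\bar y)^2}{2}=\int_{\text{step}}\frac{(\theta-y)^2}2\,dy-\frac{h_i^3}{24}.$$

The total is therefore at most

$$\frac16\Big(\theta^3-h_0^3-2\sum_{i\ge1}(h_i/2)^3\Big).$$

The subtracted terms are the cubes of $2\rho+1$ nonnegative numbers with sum $\theta$. Convexity gives (10).

Now sum (8) over $f<N$. Services $s\ge N$ affect only the last $W$ levels. The right side of (10) is increasing and concave in $\rho$, so (7) gives

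$$W\sum_{f<N}\big(\theta-\hat d(f)\big)\le\frac{\theta^3}{6}\cdot\frac{24}{25}\,N+O_K(1).$$

Choose $\theta=5\ell/(2\sqrt3)$. Then $4\theta^3/25=W\theta/3$ and $2\theta/3=\kappa_1\ell$, which proves (c). ∎

## Appendix D: Proof of Theorem 1

The lower bound involving $\kappa_0$ follows from (2) and Lemma 1(a). The one involving $\kappa_1$ follows from (3), the inequality $\phi(u)\ge d(u)$, and Lemma 1(c).

For the stride rule, $(s+h)\omega=s\omega+K+2\omega/3$. Fix $f$. For $0\le j<h$, assign

- the nodes in $[(f+j)\omega,\,(f+j+\frac23)\omega)$ to service $f+j$;
- the nodes in $[(f+j+\frac23)\omega,\,(f+j+1)\omega)$ to service $f+j+h$.

Up to rounding, each interval starts at the node served. The intervals cover the ring, since $h\omega=K+2\omega/3$. Hence

$$K\,d(f)\le\sum_{j<h}\Big[\frac{2\omega}3\Big(j+\frac\omega{3\lambda}\Big)+\frac\omega3\Big(j+h+\frac\omega{6\lambda}\Big)\Big]+O(K).$$

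Since $\omega/\lambda=\sqrt3\ell+O(1)$, we obtain

$$d(f)\le\frac{5h}6+\frac{5\omega}{18\lambda}+O(1)=\kappa_1\ell+O(1).$$

Together with $\pi_C$ and (2), this gives the upper bound. If $\beta\sqrt K\to\infty$, then $C^*\le p/\beta=o(\ell)$, and the two bounds agree to leading order.

Under independent uniform service, $d(f)$ is independent of $n_f$. For $x<W$,

$$\Pr(d_k(f)>x)=\prod_{0\le j\le x}\Big(1-\frac{\lfloor\lambda(x-j)\rfloor+1}K\Big)\le e^{-x^2/(2W)}.$$

At $x=y\ell$, the product tends to $e^{-y^2/2}$. Dominated convergence gives $\mathbb E\,d(f)\sim\sqrt{\pi/2}\,\ell$, and (2) proves the last claim. ∎

## Appendix E: Proof of Theorem 2

**Combs.** Place node $k$ at position $k/\lambda$ on a circle of length $W$. Divide time into frames of $L=\lceil\sqrt\ell\rceil$ slots.

Consider an arc $[x_0,x_0+(L-1)S)$, where $S=\Theta(\ell)$. A *comb* on this arc uses one frame to serve the points $x_0-o+iS$, $0\le i<L$, each rounded down to a node. The offset $o\in[0,S)$ is free.

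Suppose the arc receives two combs at lags $y_1,y_2=O(\ell)$ after slot $f$. Suppose also that the second is shifted forward by $w_1$ modulo $S$, and let $w_2=S-w_1$. Assign to the first comb the points less than $w_1$ beyond one of its teeth, and assign the others to the second. The mean of $d_k(f)$ on the arc is then at most

$$\frac{w_1(y_1+w_1/2)+w_2(y_2+w_2/2)}{S}+O(L).\tag{11}$$

**Lemma 2.** *Fix $0<\nu\le1/\sqrt2$. There is a causal service rule under which the first fetch, and every fetch made at least $\nu\ell$ slots after the previous one, satisfies*

$$d(f)\le\Big(\frac1{2\nu}+\frac{2\nu^3}3+o(1)\Big)\ell.$$

*At $\nu=1/\sqrt2$, the constant is $\kappa_0$.*

*Proof:* Split the circle into $M=\lfloor\nu\ell/L\rfloor$ equal arcs, so that $S=W/(M(L-1))\sim\ell/\nu$. Register each fetch at the first frame boundary at or after it. An accepted fetch starts a plan of two passes.

1. The *forward pass* gives each arc one comb, in frames $0,\dots,M-1$.
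2. The *backward pass* revisits the arc of frame $j$ in frame $2M-1-j$, with its comb shifted by $S-jL$.

A fetch registered during a forward pass is ignored, and every other fetch is accepted. When there is no plan, serve any node.

A fetch may be accepted while combs of a backward pass are pending. These combs lie on distinct arcs. Keep their times and offsets, use them as the beginning of the new forward pass, and append the remaining arcs. This is possible because a forward pass may have any order and any offsets. Thus every accepted fetch receives both of its passes.

A fetch made at least $\nu\ell$ slots after its predecessor is accepted. In units of $\ell$, the parameters in (11) converge to

$$(y_1,y_2,w_1,w_2)=(y,\ 2\nu-y,\ 1/\nu-y,\ y),$$

with $y$ uniform on $[0,\nu]$ across the arcs. Expression (11) becomes $1/(2\nu)+\nu(2\nu y-y^2)$, whose mean is $1/(2\nu)+2\nu^3/3$. ∎

**Part (a).** Fix $\nu<1/\sqrt2$, and combine Lemma 2 with $\pi_C$. A fetch less than $\nu\ell$ slots after its predecessor requires at least $C^*$ versions in the preceding $\lceil\nu\ell\rceil$ slots. Since $c>\nu$, this has probability at most $e^{-\delta\ell}$ in each slot, for some $\delta>0$.

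Such a fetch has $n_f\,d(f)\le\ell W$, so these fetches contribute $o(1)$ to $H_N$. Apply (2) and let $\nu\uparrow1/\sqrt2$. Theorem 1 supplies the matching lower bound.

**Part (b).** Choose $\eta>0$ with $c+8\eta<1/\sqrt2$. By Proposition 2, $\beta\ell\ge1/2$ for large $K$. Split time into windows of $\lceil2\ell\rceil$ slots, and mark off consecutive cells of $\lceil\eta\ell\rceil$ slots in each window. Call a window *good* if both of the following hold:

- each complete cell has at least $B$ energy arrivals;
- each stretch of $j$ slots in the window has at least $pj-p\eta\ell/2$ versions.

The first event has probability bounded away from zero, because $B$ and the number of cells are bounded. The second has probability tending to one, by Kolmogorov's inequality.

We show that, in a good window, any policy accumulates at least $\delta\ell^2$ in the sum in (4) or in $\sum_f n_fX(f)$. Here $\delta>0$ does not depend on $K$ or on the policy.

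*Case 1: the window contains a stretch of $\lceil(c+4\eta)\ell\rceil$ slots with no fetch.* During the last $\lfloor\eta\ell\rfloor$ of these slots, the battery is full and $\Delta_C\ge C^*+p\eta\ell$. The sum in (4) gains at least $(p\eta^2-o(1))\ell^2$.

*Case 2: there is no such stretch.* Let $f_0$ be the first fetch at least $\eta\ell$ slots into the window. Consider the versions born in

$$I=[f_0-\eta\ell,\,f_0)\qquad\text{and}\qquad I'=[f_0+\eta\ell,\,f_0+2\eta\ell).$$

Each interval contains at least $p\eta\ell/2-1$ versions, and all of them are fetched within the window. Let $f$ and $f'$ be the fetch slots of any version from $I$ and any version from $I'$. Then

$$\eta\ell\le f'-f\le(c+7\eta)\ell+O(1).$$

Lemma 1(b) gives $X(f)+X(f')\ge\delta'\ell$ for some $\delta'>0$. So, in at least one of the two intervals, every version is fetched in a slot with $X\ge\delta'\ell/2$. This contributes order $\ell^2$ to $\sum_f n_fX(f)$.

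Both sums have nonnegative terms, and there are about $N/(2\ell)$ windows. Equations (2) and (4) therefore give $J^*\ge C^*+\kappa_0p\ell+\delta''\ell$ for some $\delta''>0$ and all large $K$. ∎

## Appendix F: Proof of Theorem 3

**Lower bound.** Put $P=1/\gamma$. Choose constants with

$$\theta\ge1,\qquad0<x_0<\min\{P,1\},\qquad0\le\mu\le\min\Big\{\frac{x_0^3}4,\ \frac{(P-x_0)^2}{2\theta}\Big\}.\tag{12}$$

We prove that

$$\liminf\frac{J^*}{p\ell}\ge\frac P2+\theta-\frac{\theta^3}6+\frac\mu P\Big(\theta-2P-\frac23\sqrt{\frac{2\mu}P}\Big).\tag{13}$$

Take $N$ to be a multiple of $\lceil W\rceil$. Measure all times and widths in units of $\ell$, so that $W$ becomes $1$, and write $N'=N/\ell$. List $\mathcal F$ up to the horizon as $0=f_0<\dots<f_n=N'$, with gaps $P_j=f_j-f_{j-1}$. The energy constraint gives $\mathbb En\le(\gamma+o(1))N'+O_K(1)$.

By (3), it suffices to bound the expectation of

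$$\frac1{N'}\sum_jP_j\Big(\frac{P_j}2+\hat d(f_j)\Big).$$

For $u\ge f_j$, put $t_j(u)=(f_j+\theta-u)^+$. Let $\rho(u)$ count the distinct positive values among the $w(u,f_j)$ with $f_j\le u$. By (7), $\int\rho(u)\,du\le2N'+O_K(1)$. Hence (9) gives

$$\sum_jP_j\hat d(f_j)\ge\Big(\theta-\frac{\theta^3}6-2\mu\Big)N'+\int\Big[\mu\rho(u)+\sum_{j:f_j\le u}\frac{P_j}2\big(w(u,f_j)-t_j(u)\big)^2\Big]du-O_K(1).$$

Fix $u$, and retain only the indices with $P_j\ge x_0$ and $t_j(u)>0$. Group them by the value of $w(u,f_j)$.

- An index with value zero contributes $P_jt_j^2/2$.
- A group of $i$ indices with a common positive value has weights at least $x_0$ and targets at least $x_0$ apart. Its squares contribute at least $x_0^3\,i(i^2-1)/24\ge(i-1)\mu$. The term $\mu\rho(u)$ supplies one more $\mu$.

Thus each retained index accounts for at least $\min\{P_jt_j^2/2,\mu\}$. Integrating over $u$, each gap $x\ge x_0$ accounts for

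$$\chi(x)=\int_0^\theta\min\{xt^2/2,\mu\}\,dt=\mu\theta-\frac{2\mu}3\sqrt{\frac{2\mu}x}.$$

Define $\psi(x)=x^2/2+\chi(x)\mathbf 1\{x\ge x_0\}$. We check that $\psi$ lies above its tangent at $P$.

- On $[x_0,\infty)$, $\psi$ is convex, since (12) gives $\chi''\ge-x_0^2/(8\sqrt2)>-1$.
- For $x<x_0$, the claim follows from $(P-x)^2/2\ge\mu\theta\ge\chi(P)$ and $\chi'(P)\ge0$.

The tangent's intercept is $\chi(P)-P\chi'(P)-P^2/2\le0$. Summing over the gaps and using the bound on $\mathbb En$ gives

$$\mathbb E\sum_j\psi(P_j)\ge\Big(\frac{\psi(P)}P-o(1)\Big)N'-O_K(1).$$

This proves (13). We apply it with three choices of constants.

1. Taking $\theta=\sqrt2$ and $\mu=0$ gives $P/2+\kappa_0$ for every $\gamma$.
2. If $\gamma>\sqrt2$, take $\theta=\sqrt2$, $x_0=P/2$ and a small $\mu>0$. Since $\theta>2P$, the bound is strictly larger than $P/2+\kappa_0$. This proves the last claim of the theorem.
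3. If $\sqrt2<\gamma\le8/5$, take
$$\theta=\frac1{2P}+P,\qquad\zeta=\frac1{2P}-P,\qquad\mu=\frac{P\zeta^2}2,\qquad x_0=\frac25.$$
Here $5/8\le P<1/\sqrt2$, $\theta\le1.425$, $\zeta\le0.175$ and $\mu<0.011$, so (12) holds. The bound equals
$$\frac P2+\theta-\frac{\theta^3-\zeta^3}6=\frac{3P}2+\frac1{4P}-\frac{P^3}3,\tag{14}$$
which is the right side of (5).

**Upper bound.** Fix $\delta>0$. Let $Q$ be the smallest multiple of $L$ that is at least $(1+\delta)/\beta$. Attempt a fetch every $Q$ slots, skipping it if the battery is empty.

The harvests $A_i$ in successive periods are independent binomial variables with mean at least $1+\delta$. Hence $\mathbb Ee^{\xi(1-A_i)}\le1$ for some $\xi=\xi(\delta)>0$. The battery deficit at the attempts is dominated by the reflected random walk with steps $1-A_i$. By the exponential maximal inequality, an attempt fails with probability at most $e^{-\xi B}$.

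Each further consecutive failure requires a period with no harvest, which has conditional probability at most $1/e$. The fetch times are independent of the source, so

$$\limsup_N C_N\le pQ\Big(\frac12+2e^{-\xi B}\Big).$$

Letting $K\to\infty$ and then $\delta\downarrow0$, and using Proposition 2, shows that $C^*/(p\ell)\to1/(2\gamma)$.

If $\gamma\le\sqrt2$, all gaps exceed $\ell/\sqrt2$ for large $K$. Lemma 2 and (2) then give (5).

If $\gamma>\sqrt2$, now put $P=(1+\delta)/\gamma$, with $\delta$ small enough that $P<1/\sqrt2$. Define $\theta$ and $\zeta$ from $P$ as in choice 3, and again work in units of $\ell$. Give each frame of the period its own arc. For the frame at lag $y\in[0,P)$, use

$$w_1=\theta-y,\qquad w_2=\theta-y-P,\qquad S=w_1+w_2.$$

Both widths are positive, since $\theta>2P$. The total length of the arcs, as a fraction of the circle, tends to

$$\int_0^P(2\theta-2y-P)\,dy=2P(\theta-P)=1.$$

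Scale all widths by $1+o(1)$ so that the arcs partition the circle.

In each period, shift the comb on each arc forward by that arc's $w_1$, whether or not the fetch succeeds. After any fetch, the arc then receives combs at lags $y$ and $y+P$ with the shift required in (11). Weighting (11) by arc length gives

$$\frac{d(f)}\ell\le\int_0^{2P}\Big[(\theta-y)y+\frac{(\theta-y)^2}2\Big]dy+o(1)=\theta-\frac{\theta^3-\zeta^3}6+o(1).$$

Adding the cache term $P/2$, applying (2), and letting $\delta\downarrow0$ yields (14). This matches the lower bound for $\gamma\le8/5$. ∎
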